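# A FIRST-ORDER PROOF THAT THE BUNDLE TECHNIQUE IDENTIFIES THE $\mathcal V$-SPACE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider convex functions built from finitely many smooth convex pieces, whose subdifferential is the convex hull of the active gradients. Daniilidis, Sagastizábal and Solodov showed that, near a nondegenerate and strongly transversal minimizer, the bundle procedure for computing a proximal point (with a large enough prox-parameter) yields in the limit a basis of the $\mathcal V$-space at that point. We give a short proof of this theorem from elementary convex analysis. The main observation is that a cutting plane lies below the piece that produced it, and not only below the objective. The proof uses no second derivatives, so the pieces need only be of class $C^1$. The original assumptions that each piece be quadratic or have positive definite Hessian, and that the number of positive multipliers stay bounded, are not needed.

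**Key words.** convex minimization, bundle method, proximal point, $\mathcal{VU}$-decomposition, identification of active pieces.

**AMS subject classifications.** 90C25, 65K05, 49J52.

## 1 Introduction

We are concerned with the problem

$$\min_{y\in\mathbb R^n} f(y),\tag{1.1}$$

in which $f$ is convex and agrees at each point with one of finitely many smooth convex functions. At a kink of $f$, the space splits into a subspace $\mathcal V$ parallel to the subdifferential and its orthogonal complement $\mathcal U$, along which $f$ is differentiable [8]. Under suitable regularity, proximal points near a solution lie on a manifold where $f$ is smooth [11]. The algorithm of [12] exploits this by alternating bundle steps with Newton steps along $\mathcal U$. It must therefore extract the two subspaces from the data of the bundle procedure.

Daniilidis, Sagastizábal and Solodov [4, Thm. 3.2] proved that the subspaces can be extracted asymptotically. Their proof starts from three earlier results: that proximal points lie on the active manifold [11], that nondegeneracy persists along this manifold [3, Lemma 20], and that the bundle iterates converge [2, Prop. 4.1]. It then expands function values and gradients of the pieces about the trial points and controls one remainder by the other. This step is split into two cases, quadratic pieces and pieces with positive definite Hessian. The remainders are summed under a uniform bound on the number of positive multipliers, called $(\mathcal H)$ in [4]. We know of no other proof. The recent work [10] also studies bundle steps for piecewise smooth functions, but its subject is complexity.

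We replace the whole second-order analysis by one passage to the limit. An active cutting plane lies below its own piece, and its value at the current iterate is the value of the model. In the limit it therefore supports that piece at the proximal point, and a differentiable function has only one supporting slope there. This is Proposition 3.2, from which the theorem follows in a few lines. The facts that [4] takes from the literature are proved directly in Sections 2 and 3, so no result of $\mathcal{VU}$-theory or of bundle theory is assumed. Section 4 contains two by-products and is not needed for the main proof.

The other ingredients are not new. The localization of the iterates, the grouping of multipliers by pieces, and the final appeal to uniqueness of barycentric coordinates come from [4]. Lemma 2.1 is the usual stability of strict complementarity, and the same compactness argument appears in [9, Prop. 5.7]. Proposition 3.1 combines the classical cutting-plane argument [1, 7] with a standard estimate of the distance to the proximal point (compare [5, Lemma 4.3]). The limit in Proposition 3.2 is an instance of the closedness of the approximate subdifferential [6]. Our contribution is to apply it to the individual pieces.

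We write $B_\varepsilon(\bar x)$ for the open Euclidean ball of radius $\varepsilon$ about $\bar x$. The symbols conv, lin and ri denote convex hull, linear hull and relative interior. For a vector $s$, the inequality $s>0$ is meant componentwise.

## 2 First-order description of the pieces

Let $f:\mathbb R^n\to\mathbb R$ be convex, and suppose that for all $y$

$$f(y)\in\{f_0(y),\dots,f_m(y)\},\qquad\text{where each } f_j:\mathbb R^n\to\mathbb R \text{ is convex and of class } C^1.\tag{2.1}$$

With $I(y)=\{j: f_j(y)=f(y)\}$, we work throughout with the formula

$$\partial f(y)=\operatorname{conv}\{f_j'(y): j\in I(y)\}.\tag{2.2}$$

It holds, for example, when $f=\max_j f_j$. In [4, Sec. 2.1] it is stated as a property of the class of functions and used from then on. We list it as a hypothesis because it does not follow from (2.1), and the theorem is false without it (Remark 3.5).

### 2.1 Active gradients and space decomposition

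The $\mathcal V$-space at $y$ is the subspace parallel to $\partial f(y)$, and $\mathcal U(y)=\mathcal V(y)^\perp$. By (2.2), for any $l\in I(y)$,

$$\mathcal V(y)=\operatorname{lin}\{f_j'(y)-f_l'(y): j\in I(y)\}.\tag{2.3}$$

Fix a solution $\bar x$ of (1.1), and number the pieces so that $I(\bar x)=J:=\{0,\dots,m_1\}$. Let $\Delta$ be the unit simplex of $\mathbb R^J$. The conditions of *strong transversality* and *nondegeneracy* are, respectively,

$$\text{the vectors } f_l'(\bar x),\ l\in J,\ \text{are affinely independent},\tag{2.4}$$

$$0\in\operatorname{ri}\partial f(\bar x).\tag{2.5}$$

Together they say that $\partial f(\bar x)$ is a simplex with vertices $f'_l(\bar x)$, and that $0$ lies on none of its proper faces. Conditions (2.1), (2.2), (2.4) and (2.5) are in force from now on.

**Lemma 2.1.** (Small subgradients involve every piece) *There is $\varepsilon>0$ such that, for all $y\in B_\varepsilon(\bar x)$:*

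*(a) $I(y)\subseteq J$, and the vectors $f_l'(y)$, $l\in J$, are affinely independent;*

*(b) if $s\in\Delta$ and $\|\sum_{l\in J}s_lf_l'(y)\|<\varepsilon$, then $s>0$.*

**Proof.** Item (a) holds for all small $\varepsilon$, by continuity. If (b) failed for arbitrarily small $\varepsilon$, there would be points $y^\nu\to\bar x$ and vectors $s^\nu\in\Delta$, each with a zero entry, such that $\sum_l s_l^\nu f_l'(y^\nu)\to0$. A cluster point $s$ of $\{s^\nu\}$ has a zero entry and satisfies $\sum_l s_lf_l'(\bar x)=0$. This puts $0$ on a proper face of $\partial f(\bar x)$, contrary to (2.5). ∎

### 2.2 Active pieces at proximal points

Fix such an $\varepsilon$, put $B=B_\varepsilon(\bar x)$, and let $L$ be an upper bound for $\|f_l'(y)\|$ over $y\in B$ and $l\in J$. From now on, the prox-parameter $\mu$ and the center $x$ satisfy

$$\mu\ge 1+L/\varepsilon,\qquad \|x-\bar x\|<\varepsilon/\mu.\tag{2.6}$$

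The proximal point $p$ and the associated subgradient $g$ are

$$p=\arg\min_y\Big\{f(y)+\frac\mu2\|y-x\|^2\Big\},\qquad g=\mu(x-p)\in\partial f(p).$$

**Proposition 2.2.** (Structure at the proximal point) *We have $p\in B$ and $I(p)=J$. There is exactly one $s\in\Delta$ with $g=\sum_{l\in J}s_lf_l'(p)$, and $s>0$.*

**Proof.** Since $g\in\partial f(p)$ and $0\in\partial f(\bar x)$, monotonicity of $\partial f$ gives $\langle x-p,p-\bar x\rangle\ge0$. Hence

$$\|x-p\|^2+\|p-\bar x\|^2\le\|x-\bar x\|^2<(\varepsilon/\mu)^2,$$

so $p\in B$ and $\|g\|<\varepsilon$. By (2.2) and Lemma 2.1(a), $g=\sum_l s_lf_l'(p)$ for a unique $s\in\Delta$, and this $s$ vanishes outside $I(p)$. Lemma 2.1(b) gives $s>0$, and so $I(p)=J$. ∎

## 3 Recovering the $\mathcal V$-space from the active cuts

The bundle procedure starts at $x^0=x$. At each point $x^i$, a black box returns an arbitrary index $j_i\in I(x^i)$. This defines a slope and a cut,

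$$\gamma^i=f_{j_i}'(x^i),\qquad c_i(y)=f(x^i)+\langle\gamma^i,y-x^i\rangle .$$

By (2.2), and by convexity of $f_{j_i}$, respectively,

$$c_i\le f\qquad\text{and}\qquad c_i\le f_{j_i}\qquad\text{on }\mathbb R^n.\tag{3.1}$$

For $k\ge1$, the model, the next iterate and the model value are

$$\psi_{k-1}=\max_{i<k}c_i,\qquad x^k=\arg\min_y\Big\{\psi_{k-1}(y)+\frac\mu2\|y-x\|^2\Big\},\qquad r_k=\psi_{k-1}(x^k).\tag{3.2}$$

Take any optimal multipliers $t_i^k$ of this subproblem, and let $\tilde I_k=\{i:t_i^k>0\}$. The optimality conditions state that

$$g^k:=\mu(x-x^k)=\sum_{i\in\tilde I_k}t_i^k\gamma^i\in\partial\psi_{k-1}(x^k),\qquad\sum_{i\in\tilde I_k}t_i^k=1,\tag{3.3}$$

and that $c_i(x^k)=r_k$ for $i\in\tilde I_k$. In other words,

$$c_i(y)=r_k+\langle\gamma^i,y-x^k\rangle\qquad\text{for all } i\in\tilde I_k \text{ and } y\in\mathbb R^n.\tag{3.4}$$

**Proposition 3.1.** (Convergence of the iterates) *All iterates lie in $B$, so that $j_i\in J$ and $\|\gamma^i\|\le L$ for every $i$. Moreover, $x^k\to p$ and $r_k\to f(p)$.*

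**Proof.** We have $x^0\in B$. If $x^0,\dots,x^{k-1}\in B$, then $\|g^k\|\le L$ by (3.3), and (2.6) gives $\|x^k-\bar x\|<(L+\varepsilon)/\mu\le\varepsilon$. The first assertion follows by induction.

Put $\delta_k=f(x^k)-r_k$. We claim that

$$\mu\|x^k-p\|^2\le\delta_k\le2L\|x^k-x^i\|\qquad\text{for all } i<k.\tag{3.5}$$

For the left inequality, add

$$f(x^k)\ge f(p)+\langle g,x^k-p\rangle\qquad\text{and}\qquad f(p)\ge\psi_{k-1}(p)\ge r_k+\langle g^k,p-x^k\rangle,$$

and use $g-g^k=\mu(x^k-p)$. For the right one, $r_k\ge c_i(x^k)$ and $f(x^i)\ge c_k(x^i)$ give $\delta_k\le\langle\gamma^k-\gamma^i,x^k-x^i\rangle$.

Now $\min_{i<k}\|x^k-x^i\|\to0$, since otherwise the bounded set $B$ would contain infinitely many points at mutual distances bounded away from zero. By (3.5), $\delta_k\to0$ and $x^k\to p$. Hence $r_k=f(x^k)-\delta_k\to f(p)$. ∎

The next statement replaces the second-order analysis of [4].

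**Proposition 3.2.** (Convergence of the active slopes) *As $k\to\infty$,*

$$\eta_k:=\max_{i\in\tilde I_k}\|\gamma^i-f_{j_i}'(p)\|\to0.$$

**Proof.** Let $i_k\in\tilde I_k$ attain the maximum, and suppose that $\eta_k$ stays bounded away from zero along a subsequence. Passing to a further subsequence, we may assume that $j_{i_k}$ is a constant $l\in J$ and that $\gamma^{i_k}\to\gamma$. Then $\gamma\neq f_l'(p)$. By (3.4) and the second inequality in (3.1),

$$r_k+\langle\gamma^{i_k},y-x^k\rangle\le f_l(y)\qquad\text{for all } y.$$

We have $x^k\to p$ and $r_k\to f(p)$ by Proposition 3.1, and $f(p)=f_l(p)$ by Proposition 2.2. In the limit, therefore,

$$f_l(p)+\langle\gamma,y-p\rangle\le f_l(y)\qquad\text{for all } y.$$

As $f_l$ is differentiable, $\gamma=f_l'(p)$, a contradiction. ∎

We can now prove the theorem of [4], without its assumptions on Hessians and on the size of $\tilde I_k$.

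**Theorem 3.3.** (Identification of the $\mathcal V$-space) *Let the convex function $f$ satisfy (2.1) and (2.2), and let $\bar x$ be a minimizer satisfying (2.4) and (2.5). Let $\mu$ be sufficiently large and $x$ sufficiently close to $\bar x$, in the sense of (2.6), and let $p$ be the proximal point of $x$.*

*Then, for any answers of the black box and any optimal multipliers in (3.2), the limits*

$$s_l=\lim_{k\to\infty}\sum_{i\in\tilde I_k,\ j_i=l}t_i^k,\qquad v_l=\lim_{k\to\infty}\sum_{i\in\tilde I_k,\ j_i=l}t_i^kf_{j_i}'(x^i),\qquad l=0,\dots,m_1,$$

*exist and satisfy $s_l>0$ and $v_l=s_lf_l'(p)$. The vectors*

$$v_l/s_l-v_0/s_0,\qquad l=1,\dots,m_1,$$

*form a basis of $\mathcal V(p)$.*

**Proof.** Denote the two sums by $q_l^k$ and $v_l^k$, an empty sum being zero. Then $q^k\in\Delta$ and $\sum_l v_l^k=g^k$. By the definition of $\eta_k$,

$$\|v_l^k-q_l^kf_l'(p)\|\le q_l^k\eta_k,\qquad l\in J.\tag{3.6}$$

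Summing over $l$ gives $\|g^k-\sum_l q_l^kf_l'(p)\|\le\eta_k$. Since $\eta_k\to0$ and $g^k=\mu(x-x^k)\to g$, every cluster point $q\in\Delta$ of $\{q^k\}$ satisfies $g=\sum_l q_lf_l'(p)$. So $q^k$ converges to the unique vector $s>0$ of Proposition 2.2, and (3.6) gives $v_l^k\to s_lf_l'(p)$.

It follows that $v_l/s_l-v_0/s_0=f_l'(p)-f_0'(p)$. These vectors span $\mathcal V(p)$ by (2.3), because $I(p)=J$. They are linearly independent by Lemma 2.1(a). ∎

**Remark 3.4.** (On the choice of $x$ and $\mu$) Condition (2.6) makes explicit the requirement, in the proof of [4, Thm. 3.2], that $x$ be close to $\bar x$ and $\mu$ be large. We used it only to keep the iterates in a ball where $I(\cdot)\subseteq J$, to have affinely independent gradients at $p$, and to obtain $I(p)=J$ and $s>0$. These are the same properties that [4] draws from its requirement, and our proof applies to any pair $(x,\mu)$ that has them.

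The admissible distance from $x$ to $\bar x$ has to shrink like $1/\mu$. Indeed, for $f(y)=\max\{y,-y\}$ and $\mu|x|>1$, only one of the two pieces ever enters the bundle.

**Remark 3.5.** (On formula (2.2)) Let $n=1$, $f(y)=f_0(y)=y^2$, $f_1(y)=y$ and $\bar x=0$. Both pieces are convex polynomials of degree at most two, and (2.1), (2.4) and (2.5) hold. Formula (2.2) fails at $0$. A black box that always answers $j_i=0$ gives $s_1=0$. Thus (2.2) cannot be omitted, either here or in [4].

## 4 Variants of the bundle procedure

We keep the hypotheses of Theorem 3.3 and consider two modifications that arise in the experiments of [4].

### 4.1 Deleting inactive cuts

**Corollary 4.1.** (Reduced bundles) *Theorem 3.3 remains true if, for $k\ge1$, the model $\psi_k$ is the maximum of any subfamily of $c_0,\dots,c_k$ that contains $c_k$ and all $c_i$ with $i\in\tilde I_k$.*

**Proof.** The full bundle was used only in the right inequality of (3.5), which still holds for $i=k-1$. It is thus enough to show that $x^{k+1}-x^k\to0$. We use the standard argument, as in [2]. Let

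$$\theta_k=r_k+\frac\mu2\|x^k-x\|^2\le\psi_{k-1}(x)\le f(x).$$

Averaging (3.4) with the weights $t_i^k$ gives $\psi_k(y)\ge r_k+\langle g^k,y-x^k\rangle$. Take $y=x^{k+1}$ and add $\frac\mu2\|x^{k+1}-x\|^2$ to both sides. Since $g^k=\mu(x-x^k)$, the result is

$$\theta_{k+1}\ge\theta_k+\frac\mu2\|x^{k+1}-x^k\|^2 .$$

As $\{\theta_k\}$ is bounded above, $x^{k+1}-x^k\to0$. ∎

### 4.2 Black boxes that do not name the piece

The question of approximating $\mathcal V(p)$ when the indices $j_i$ are hidden is raised in [4, Sec. 4.2.2]. Suppose that the black box still returns the gradient of an active piece, but does not say which piece. The following matrices can then be computed:

$$C_k=\sum_{i\in\tilde I_k}t_i^k(\gamma^i-g^k)(\gamma^i-g^k)^\top .$$

**Corollary 4.2.** (Identification without indices) *The matrices $C_k$ converge to a positive semidefinite matrix whose range is $\mathcal V(p)$.*

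**Proof.** Put $d_l=f_l'(p)-g$. For $i\in\tilde I_k$ we have $\|(\gamma^i-g^k)-d_{j_i}\|\le\eta_k+\|g^k-g\|$, and the right side tends to zero. Hence $C_k-\sum_l q_l^kd_ld_l^\top\to0$, and so $C_k\to\sum_l s_ld_ld_l^\top$. Because $s>0$, the range of this limit is $\operatorname{lin}\{d_l:l\in J\}=\operatorname{lin}(\partial f(p)-g)=\mathcal V(p)$. ∎

Consequently, the span of the eigenvectors for the $m_1$ largest eigenvalues of $C_k$ converges to $\mathcal V(p)$. To use this, one needs either $m_1$ or a positive threshold below the nonzero eigenvalues of the limit. A similar use of approximate rank is suggested in [9, Sec. 3.5]. We do not claim that $C_k$ itself has rank $m_1$ for finite $k$.
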